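\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{\bf Minimax Optimal Highest Density Conformal Regions from Black-Box Location and Scale Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well the smallest prediction set of a heteroscedastic regression model can be recovered, in Hausdorff distance, from black-box location and scale estimates. Suppose the estimates have error $a$, and the error density is Lipschitz and falls away from its cutoff with exponent $\beta$. Sampson and Chan stated the bound $a^{1/\beta}+(\log n/n)^{1/(3\beta)}$, for a set that is not yet conformalized and with $a$ measured in the supremum norm. We construct a conformal set with finite-sample coverage whose error is of order $a^{p/(p+\beta-1)}+n^{-1/(2\beta+1)}$ when $a$ is measured in $L^p$, for any $1\le p\le\infty$. The method needs neither $\beta$, $p$ nor the number of intervals, and the assumptions are weaker. We prove that both terms are optimal. More generally, we find the exact minimax rate for every H\"older smoothness, including its dependence on the confidence level. For smoother densities, adapting to unknown smoothness replaces $n$ by $n/\log\log n$, and this is unavoidable.
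\end{abstract}

\section{Introduction}

Suppose a prediction set is wanted for a real response $Y$ given covariates $X$, and that the data are independent draws from the heteroscedastic regression model
\begin{equation}\label{eq:model}
Y=g(X)+\sigma(X)\epsilon ,
\end{equation}
in which $\epsilon$ is independent of $X$ and has density $f$. Let $S$ be the highest density set of $\epsilon$ with probability $1-\alpha$. The smallest set with conditional coverage $1-\alpha$ is then the oracle set $C(x)=g(x)+\sigma(x)S$, which can consist of several intervals. Given estimates $\hat g$ and $\hat\sigma$ from an arbitrary algorithm, we seek a set $\hat C(x)$ with two properties. Whether or not \eqref{eq:model} holds, a new observation should satisfy
\begin{equation}\label{eq:coverage}
\PP\{Y_{\rm new}\in\hat C(X_{\rm new})\}\ge 1-\alpha .
\end{equation}
When \eqref{eq:model} does hold, $\hat C(x)$ should be as close as possible to $C(x)$ in the Hausdorff distance $d_H(A,B)=\max\{\sup_{z\in A}d(z,B),\sup_{z\in B}d(z,A)\}$, where $d(z,A)=\inf_{z'\in A}|z-z'|$.

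\citet{SC} proposed KDE-HPD for this problem. It thresholds a kernel density estimate of $n$ standardized residuals and then adjusts the endpoints. Their main result, Theorem~2 of that paper, assumes that $f$ is Lipschitz, that it falls away from its upper level sets like the $\beta$th power of the distance, and that $\hat g$ and $\hat\sigma$ converge uniformly at rates $a_n$ and $b_n$. With bandwidth $h$, it bounds the Hausdorff error of the unadjusted set by a multiple of
\begin{equation}\label{eq:SC}
a_n+b_n+\Big(h+\sqrt{\log n/(nh)}+a_n+b_n\Big)^{1/\beta}.
\end{equation}
We replace \eqref{eq:SC} by the minimax rate, and we attain that rate with a set that satisfies \eqref{eq:coverage}.

\subsection{Motivation and Preview for PMV-HPD}

Errors in $\hat g$ and $\hat\sigma$ move the residuals horizontally. The bound \eqref{eq:SC} converts this movement into a vertical error in the density and then converts it back, losing the power $1/\beta$. The loss is real for thresholding. Appendix~\ref{app:compare} gives an example in which no residual moves by more than $a$, and yet thresholding the \emph{exact} residual density produces an error of $a^{1/\beta}$.

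Our method, the penalized minimum volume estimator of the highest predictive density set (PMV-HPD), instead finds a short union of intervals containing enough residuals, and pays a fixed price for each interval. The price suppresses spurious components. The endpoints are then controlled by an exchange argument: if one endpoint lies too far out, another lies too far in, and moving length from the first to the second gains probability. The main work is to find the smallest scale at which this gain survives the errors in $\hat g$ and $\hat\sigma$. Table~\ref{tab:rates} shows some special cases of the answer.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|}
\hline
Result & Density & Norm for $a$ & Hausdorff error\\
\hline
Bound \eqref{eq:SC}, best $h$ & Lipschitz & $L^\infty$ & $a^{1/\beta}+(\log n/n)^{1/(3\beta)}$\\
\hline
Theorem~\ref{thm:upper} & Lipschitz & $L^\infty$ & $a+n^{-1/(2\beta+1)}$\\
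 & Lipschitz & $L^2$ & $a^{2/(\beta+1)}+n^{-1/(2\beta+1)}$\\
 & Lipschitz & $L^1$ & $a^{1/\beta}+n^{-1/(2\beta+1)}$\\
 & bounded & $L^p$ & $a^{p/(p+\beta)}+n^{-1/(2\beta+1)}$\\
 & $s$-H\"older, $s>\beta=1$ & $L^1$ & $a+n^{-s/(2s+1)}$\\
\hline
\end{tabular}
\caption{Rates at a fixed confidence level, where $a$ is the error of $(\hat g,\hat\sigma)$. The Hausdorff error is measured over $x$ in the same norm as $a$. The last five rows are optimal by Theorem~\ref{thm:lower}.}
\label{tab:rates}
\end{table}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:alg} defines the method, and Section~\ref{sec:theory} states the upper and lower bounds. The proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

Conformal sets based on a density estimate were analyzed by \citet{LRW}, and those based on a conditional density estimate by \citet{ISS}. \citet{Ohn} gives a minimax theory of their conditional coverage and excess mass, for jointly H\"older conditional densities under a margin condition with exponent one. He also finds the sharp effect on volume of an $L^q$ error in the density estimate. Our loss is different, and so is the perturbation, which acts on the argument of the density.

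Hausdorff estimation of a level set, from direct observations and at a known level, was studied by \citet{Tsy97} and \citet{SSN}. In dimension one, the estimator of \citet{SSN} adapts to $\beta$ and attains $(\log n/n)^{1/(2\beta+1)}$ up to a slowly diverging factor. They allow more general sets than we do, and they assume growth on both sides of the boundary. \citet{SW} treat kernel estimation of univariate highest density regions of smooth densities.

Estimating such sets without a density estimate is the subject of the excess mass and minimum volume literature \citep{MS,Pol95,Pol97}, and complexity penalties appear in \citet{SN}. For direct observations and a regular boundary, the rate $n^{-1/3}$ is known for the shortest interval \citep{KP} and for convex sets \citep{BE}; the latter paper also discusses other exponents. \citet{GSSV} compute short unions of $k$ intervals by dynamic programming and conformalize them, with guarantees on volume.

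We use these ideas and three others. The calibration step is nested conformal prediction \citep{VGS,GKR}. The optional smoothing step selects the widest window compatible with the data, in the spirit of \citet{Lep} and \citet{GN}; an iterated logarithm similar to ours arises in adaptive testing at a point \citep{Arm}. The lower bound treats $\hat g$ and $\hat\sigma$ as black boxes in the structure-agnostic sense of \citet{BKW}.

The exponents of $n$ in Table~\ref{tab:rates} are thus familiar from problems with direct observations. To our knowledge, the sharp dependence on the location and scale errors is new, as is the resulting minimax theorem for model \eqref{eq:model}.

\section{The Proposed Algorithm}\label{sec:alg}

Fit $\hat g$ and $\hat\sigma>0$ on a training set, and split the remaining data into folds $\cZ_1,\cZ_2,\cZ_3$ of size $n$. Let $Q_1,Q_2,Q_3$ be the empirical distributions, on these folds, of the standardized residuals $V_i=\{Y_i-\hat g(X_i)\}/\hat\sigma(X_i)$.

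For a finite union $A$ of compact intervals, let $|A|$ be its length and $N(A)$ its number of components. For real $\tau$, let $A_\tau$ be the set obtained by replacing each component $[z,z']$ with $[z-\tau,z'+\tau]$, which may be empty. Given a penalty $\zeta>0$ and a finite signed measure $R$, consider the problem
\begin{equation}\label{eq:PMV}
\text{minimize}\quad |A|+\zeta N(A)\quad\text{subject to}\quad R(A)\ge1-\alpha .
\end{equation}
The \emph{pilot set} $\tilde S$ solves \eqref{eq:PMV} with $R=Q_1$. Write $\tilde c_1\le\dots\le\tilde c_{2\tilde k}$ for its endpoints.

Next comes an optional refinement for smooth densities. It uses a finite set $\cH$ of half-widths, a positive integer $s_{\max}$ and a number $\delta\in(0,1)$. If $\cH=\emptyset$, we put $\hat S=\tilde S$ and do not need $\cZ_2$. Otherwise let
\[
\gamma=n^{-1}\log(32\tilde k|\cH|/\delta),\qquad W_j(v)=[\tilde c_j-v,\tilde c_j+v].
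\]
A polynomial $\Pi$ of degree less than $s_{\max}$ \emph{fits at $(j,h)$} if, for every $v\in\cH$ with $v\le h$ and every interval $I\subset W_j(v)$,
\begin{equation}\label{eq:fit}
\Big|\int_I\Pi-Q_2(I)\Big|\le4\sqrt{Q_2(W_j(v))\gamma}+4\gamma+\sqrt{v\gamma}.
\end{equation}
Let $h_j$ be the largest $h\in\cH$, at most $\min_i(\tilde c_{i+1}-\tilde c_i)/3$, for which some polynomial $\Pi_j$ fits at $(j,h)$. For each $j$ such that $h_j$ exists, replace $Q_2$ on $W_j(h_j)$ by $\Pi_j(z)\,dz$. Let $\hat S$ solve \eqref{eq:PMV} for the resulting measure $R$, and put $\hat S=\tilde S$ if no set is feasible.

Finally, all endpoints of $\hat S$ are moved outward or inward by a common amount, chosen on $\cZ_3$. Algorithm~\ref{alg} lists the steps.

\begin{algorithm}[ht]
\caption{PMV-HPD}\label{alg}
\textbf{Input:} level $\alpha$, fits $\hat g,\hat\sigma$, folds $\cZ_1,\cZ_2,\cZ_3$, penalty $\zeta$, optional $(\cH,s_{\max},\delta)$, point $x$\\
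\textbf{Procedure:}
\begin{algorithmic}[1]
\State Solve \eqref{eq:PMV} with $R=Q_1$ to obtain $\tilde S$
\State If $\cH=\emptyset$, set $\hat S=\tilde S$; otherwise obtain $\hat S$ from the refinement on $\cZ_2$
\State For each residual in $\cZ_3$, compute the score $\tau_i=\min\{\tau:V_i\in\hat S_\tau\}$
\State Let $\hat\tau$ be the $\lceil(1-\alpha)(n+1)\rceil$th smallest score, or $\infty$ if this index exceeds $n$
\end{algorithmic}
\textbf{Output:} $\hat C(x)=\hat g(x)+\hat\sigma(x)\hat S_{\hat\tau}$
\end{algorithm}

\subsection{Penalty and Computation Discussion}

The penalty need not be tuned finely, because it does not enter the rate. At a fixed confidence level, $\zeta=1/\log n$ is admissible for all large $n$ whenever the error of the fits is $o(1/\log n)$. Slower fits call for a penalty that tends to zero more slowly than their error.

For the measures used above, \eqref{eq:PMV} has a solution whenever it is feasible. Indeed, the penalty bounds $N(A)$, the support of $R$ is compact, and $R(A)$ is upper semicontinuous in the endpoints. Ties may be broken in any measurable way. For an empirical measure, a dynamic program solves \eqref{eq:PMV} in $O(n^2)$ operations. It scans the sorted residuals, recording how many are covered and whether the last one is. Covering a point costs $\zeta$ if it opens a new interval, and costs the distance to its predecessor if it extends one.

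\section{Theoretical Guarantees}\label{sec:theory}

Coverage does not depend on the model or on the tuning.

\begin{theorem}\label{thm:cov}
If the observations in $\cZ_3$ and the new observation are exchangeable given all other data, then \eqref{eq:coverage} holds.
\end{theorem}

This is the usual rank argument \citep{VGS}. The set $\hat S$ does not use $\cZ_3$, so the $n+1$ scores are exchangeable, and the new response is covered exactly when its score is at most $\hat\tau$.

For the accuracy results we condition on the training set, so that $\hat g$ and $\hat\sigma$ are fixed. Their relative error at $x$ is
\[
\Delta(x)=\frac{|\hat g(x)-g(x)|+|\hat\sigma(x)-\sigma(x)|}{\sigma(x)}.
\]
Let $\|f\|_0=\sup|f|$. For $s>0$, let $\|f\|_s$ be the largest of the supremum norms of $f,f',\dots,f^{(i)}$ and the H\"older constant of order $s-i$ of $f^{(i)}$, where $i=\lceil s\rceil-1$. Fix $s\ge0$, $\beta\ge1$, $1\le p\le\infty$ and $M\ge1$, and write $\ell=1/M$.

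\begin{assumption}\label{as:model}
The three folds consist of i.i.d.\ draws from \eqref{eq:model}, with $\sigma>0$, and are independent of the training set.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\|f\|_s\le M$.
\end{assumption}

\begin{assumption}\label{as:growth}
There are a cutoff $\lambda$ and a set $S=\bigcup_{j=1}^k[c_{2j-1},c_{2j}]\subset[-M,M]$, with $c_{j+1}-c_j\ge4\ell$ for all $j$, such that $\int_Sf=1-\alpha$, $f\ge\lambda$ on $S$, and
\[
f(z)\le\lambda-\ell\min\{d(z,S),\ell\}^\beta\qquad(z\notin S).
\]
In addition, $f(z)\ge\ell$ whenever $d(z,S)\le\ell$.
\end{assumption}

\begin{assumption}\label{as:fit}
$\hat\sigma\le M\sigma$ and $\|\Delta(X)\|_{L^p}\le a$.
\end{assumption}

\noindent\textbf{Remark:} When $s=0$, the density need not be continuous. Assumption~\ref{as:growth} involves one cutoff and one side of the boundary. It permits $f$ to be constant on $S$, to behave differently at different endpoints, and to be non-monotone near them. No moments of $\epsilon$ are required, and for $p<\infty$ the fits may be poor on part of the covariate space.

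\medskip
Define
\[
\beta_*=\begin{cases}\beta,&s\le\beta,\\ \text{the largest odd integer not exceeding }\beta,&s>\beta.\end{cases}
\]
Odd integers appear because a smooth function can cross a level only through a derivative of odd order. With $s_-=\min(s,\beta_*)$ and $s_+=\max(s,\beta_*)$, the two exponents of the problem are
\begin{equation}\label{eq:exponents}
\theta=\frac{p}{\beta_*+\max(p-s_-,0)},\qquad \nu=\frac{s_+}{\beta_*(2s_++1)},
\end{equation}
where $\theta=1$ if $p=\infty$. Always $\theta\le1$ and $\nu<1/2$, and $\nu=1/(2\beta+1)$ when $s\le\beta$. Our main result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
There are positive constants $h_0$ and $K_0$, depending only on $\alpha,s,\beta,p,M$ and $s_{\max}$, with the following property. Let Assumptions~\ref{as:model}--\ref{as:fit} hold, let $n\ge3$ and $0<\delta\le1/16$, and consider any of these cases:
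\begin{enumerate}
\item[(a)] $s\le\beta$, $t=\log(1/\delta)$ and $\cH=\emptyset$;
\item[(b)] $\beta<s\le s_{\max}$, $t=\log(1/\delta)$ and $\cH=\{h_0(t/n)^{1/(2s+1)}\}$;
\item[(c)] $s\le s_{\max}$, $t=\log(1/\delta)+\log\log n$ and $\cH=\{2^{-i}:i=0,\dots,\lfloor\log_2n\rfloor\}$.
\end{enumerate}
Suppose that $K_0(a+\sqrt{t/n})\le\zeta\le1/K_0$. Then, with probability at least $1-\delta$, for every $x$ the set $\hat C(x)$ has exactly $k$ components and
\begin{equation}\label{eq:main}
d_H\{\hat C(x),C(x)\}\le K_0\,\sigma(x)\big\{\Delta(x)+a^\theta+(t/n)^\nu\big\}.
\end{equation}
The same bound holds for the distance between corresponding endpoints of the two sets.
\end{theorem}

\noindent\textbf{Remark:} In cases (a) and (c), the algorithm uses none of $s,\beta,p,k$, and in case (a) it does not use $\delta$. The term $\Delta(x)$ is the direct cost of misplacing the set at $x$. The term $a^\theta$ is the cost of learning its shape from residuals that are misplaced elsewhere. Since $a\le a^\theta$, the $L^p$ norm over $X$ of $d_H\{\hat C(X),C(X)\}/\sigma(X)$ is at most $2K_0\{a^\theta+(t/n)^\nu\}$.

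\medskip
Theorem~\ref{thm:upper} covers every distribution to which \eqref{eq:SC} applies.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~2 of \citet{SC}. Let $\cH=\emptyset$, and let $\zeta=\zeta_n\to0$ with $a_n+b_n+n^{-1/2}=o(\zeta_n)$. Then, with the supremum taken over the support of $X$,
\[
\sup_x d_H\{\hat C(x),C(x)\}=O_P(a_n+b_n+n^{-1/3}).
\]
\end{corollary}

Those hypotheses impose upper and lower growth bounds at all cutoffs near $\lambda$. Appendix~\ref{app:compare}, which proves the corollary, shows that this forces $\beta=1$; \citet{Ohn} makes the analogous observation for margin conditions. Thus for $\beta=1$, Theorem~\ref{thm:upper} removes the logarithm, includes the conformal step, and needs only $L^1$ accuracy of the fits. For $\beta>1$, it covers flat boundaries that the earlier hypotheses exclude, and for uniformly accurate fits it improves both exponents in \eqref{eq:SC}.

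We now turn to optimality. Let $\mathcal P(s,\beta,p,a)$ consist of the models \eqref{eq:model} in which $X$ is uniform on $[0,1]$, $\epsilon$ has mean zero and variance one, and Assumptions~\ref{as:smooth}--\ref{as:fit} hold for the fits $\hat g\equiv0$ and $\hat\sigma\equiv1$. For any set estimator $\hat C$, put
\[
L(\hat C)=\int_0^1\frac{d_H\{\hat C(x),C(x)\}}{\sigma(x)}\,dx .
\]
A lower bound for this loss is also a lower bound for its $L^p$ versions. The infima below run over all measurable estimators based on $n$ observations, with or without a coverage guarantee.

\begin{theorem}\label{thm:lower}
\emph{(a)} Fix $\alpha,s,\beta,p$. For all sufficiently large $M$, there is $c>0$ such that, whenever $0\le a\le c$, $\delta\le1/16$ and $t=\log(1/\delta)\le cn$,
\[
\inf_{\hat C}\ \sup_{\mathcal P(s,\beta,p,a)}\PP\big[L(\hat C)\ge c\{a^\theta+(t/n)^\nu\}\big]\ge\delta .
\]
\emph{(b)} Fix $\alpha,\beta,p$ and $\beta<s_1<s_2$, and write $\nu(s)$ for the exponent in \eqref{eq:exponents}. For all sufficiently large $M$, there is $c>0$ such that, for all large $n$,
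\[
\inf_{\hat C}\ \sup_{s_1\le s\le s_2}\ \sup_{\mathcal P(s,\beta,p,0)}\PP\Big[L(\hat C)\ge c\Big(\frac{\log\log n}{n}\Big)^{\nu(s)}\Big]\ge\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the two theorems show that the minimax error at confidence $1-\delta$ is of exact order
\[
a^\theta+\{\log(1/\delta)/n\}^\nu
\]
for all $s\ge0$, $\beta\ge1$ and $1\le p\le\infty$. Requiring \eqref{eq:coverage} does not change this order, and the iterated logarithm in Theorem~\ref{thm:upper}(c) cannot be removed over a range of smoothness above $\beta$.

\section{Conclusion}

PMV-HPD has distribution-free marginal coverage and, under the heteroscedastic model, approaches the oracle set at the minimax rate. The exponent $\theta$ describes exactly how the norm in which the fits are accurate interacts with the smoothness and flatness of the error density.

The lower bound $a^\theta$ concerns fits about which only the accuracy is known; structural knowledge of $g$ and $\sigma$ may allow better fits. Our analysis is limited to a real response, its constants are not optimized, and we have not studied the method numerically.

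\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The letter $K$ denotes a constant that depends only on the parameters listed in the theorem and may change from line to line. The constant $K_0$ is chosen last, so we may take $a$, $t/n$ and $\zeta$ to be smaller than any given constant. Note that $k\le K$ and $\ell\le\lambda\le M$.

Let $P$ be the law of $\epsilon$ and $Q$ the law of a standardized residual $V$. Put $\rho=\hat\sigma/\sigma$ and $m=(\hat g-g)/\sigma$, evaluated at $X$ unless stated otherwise. Then $\epsilon=\rho V+m$ and $\Delta=|m|+|\rho-1|$. Hence $Q$ and its density $q$ satisfy
\[
Q(A)=\EE\,P(\rho A+m),\qquad q(z)=\EE\{\rho f(\rho z+m)\}.
\]
As $0<\rho\le M$, we have $\|q\|_s\le K$. Also
\begin{equation}\label{eq:move}
|\rho z+m-z|\le(M+1)\Delta\qquad(|z|\le M+1).
\end{equation}
Since $\EE\Delta\le a$ and $f\le M$, this gives $|Q(S_u)-P(S_u)|\le Ka$ for $|u|\le\ell$. By Assumption~\ref{as:growth},
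\begin{equation}\label{eq:mass}
Q(S_u)\ge1-\alpha+\ell u-Ka,\qquad Q(S_{-u})\le1-\alpha-\ell u+Ka\qquad(0\le u\le\ell).
\end{equation}
Set $\lambda'=\lambda\EE\rho$, so that $|\lambda'-\lambda|\le\lambda a$.

An \emph{outer $v$-window} is an interval of length $v$ contained in $\{c_j+(-1)^ju:v\le u\le8kv\}$ for some $j$. An \emph{inner $v$-window} is defined in the same way with $-8kv\le u\le-v$. The first lemma is the source of the exponent $\theta$.

\begin{lemma}\label{lem:window}
There are positive constants $\kappa$, $K_1$ and $v_0\le\ell/(16k)$ such that, if $v>0$ and $K_1a^\theta\le v\le v_0$, every outer $v$-window $I$ and inner $v$-window $J$ satisfy
\[
Q(J)-Q(I)\ge3\kappa v^{1+\beta_*}.
\]
\end{lemma}

\begin{proof}
Let $W$ be a window of either type at $c_j$, let $W_0$ be its middle half, and put
\[
B=v^{-1}\int_{W_0}|f-\lambda|,\qquad \phi(u)=f(c_j+(-1)^ju)-\lambda .
\]
For $0<s'\le s$, the Taylor polynomial $\sum_{i<s'}b_iu^i$ of $\phi$ has remainder at most $K|u|^{s'}$ on $[-1,1]$. On polynomials of bounded degree, the $L^1$ norm over an interval of length $1/2$ in $[-8k,8k]$ is equivalent to the sum of the absolute coefficients, uniformly in the interval. Rescaling by $v$ gives
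\begin{equation}\label{eq:coef}
\sum_{i<s'}|b_i|v^i\le K(B+v^{s'}).
\end{equation}

We draw two consequences. The first is
\begin{equation}\label{eq:envelope}
\sup_{|u|\le w}|\phi(u)|\le K(Bv^{-s_-}+1)\min(w,1)^{s_-}\qquad(w\ge v).
\end{equation}
If $s_-=0$ or $w>1$, this follows from $|\phi|\le M$. Otherwise use \eqref{eq:coef} with $s'=s_-$, together with $w^i\le(w/v)^{s_-}v^i$ for $i<s_-$.

The second is that, for a constant $\kappa_0>0$,
\begin{equation}\label{eq:B}
B\ge\kappa_0v^{\beta_*}\qquad\text{if $W$ is an outer window.}
\end{equation}
For $s\le\beta$, this is immediate from Assumption~\ref{as:growth}. For $s>\beta$, consider all functions $\phi$ on $[-\ell,\ell]$ with $\|\phi\|_s\le M$, $\phi\ge0$ on $[-\ell,0]$, and $\phi(u)\le-\ell u^\beta$ on $(0,\ell]$. By the Arzel\`a--Ascoli theorem, they form a compact subset of $C^{\lceil s\rceil-1}$. None of them is $o(u^\beta)$ at zero, so each has a nonzero Taylor coefficient of order at most $\beta$. The sign conditions force the first nonzero coefficient to have odd order, hence order at most $\beta_*$. By compactness, $\max_{i\le\beta_*}|b_i|\ge1/K$. Now \eqref{eq:coef} with $s'=s$ gives $B\ge v^{\beta_*}/K-v^s$, which proves \eqref{eq:B} if $v_0$ is small.

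We apply these bounds to the identity
\[
Q(W)-\lambda'v=\EE\int_{\rho W+m}(f-\lambda).
\]
Let $G=\{(M+1)\Delta\le v/4\}$. On $G$, by \eqref{eq:move}, the interval $\rho W+m$ contains $W_0$, stays on the same side of $c_j$, and lies within $\ell$ of $c_j$. The integral is therefore at least $vB$ for an inner window and at most $-vB$ for an outer window. On $G^c$, the interval has length at most $Mv$ and lies within $K\Delta$ of $c_j$. By \eqref{eq:envelope}, the integral is then at most
\[
Kv(Bv^{-s_-}+1)\min(\Delta,1)^{s_-}
\]
in absolute value.

For $p<\infty$, we have $\min(\Delta,1)^{s_-}\le K\Delta^pv^{-\max(p-s_-,0)}$ on $G^c$. The definition of $\theta$ and $a\le a^\theta\le v/K_1$ yield, for $K_1\ge1$,
\[
\EE\{\min(\Delta,1)^{s_-};G^c\}\le Ka^pv^{-\max(p-s_-,0)}\le\frac K{K_1}v^{\beta_*},\qquad \PP(G^c)\le\frac K{K_1},
\]
where $K$ does not depend on $K_1$. For $p=\infty$, the event $G^c$ is null once $K_1$ is large. In both cases, for large $K_1$ and because $v^{\beta_*-s_-}\le1$,
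\[
\pm\{Q(W)-\lambda'v\}\ge v\Big\{\frac B2-\frac K{K_1}(B+v^{\beta_*})\Big\},
\]
with the plus sign for inner windows and the minus sign for outer ones. Choose $K_1$ so that $K/K_1\le\min(1/4,\kappa_0/16)$. Add the inequalities for $J$ and $I$, using $B\ge0$ for $J$ and \eqref{eq:B} for $I$. The lemma follows with $\kappa=\kappa_0/24$.
\end{proof}

The next lemma is deterministic. Throughout, $\sup_I$ runs over intervals of every type.

\begin{lemma}\label{lem:det}
There is a constant $K_2$ with the following property. Let $R$ be a finite signed measure with $\sup_I|R(I)-Q(I)|\le D$, and let $K_2(a+D)\le\zeta\le1/K_2$. Suppose that, for some $r>0$ and every $j$,
\begin{equation}\label{eq:local}
\sup_{I\subset[c_j-8kv,\,c_j+8kv]}|R(I)-Q(I)|\le\kappa v^{1+\beta_*}\qquad(r\le v\le v_0).
\end{equation}
Then \eqref{eq:PMV} is feasible, every solution has $k$ components, and its $j$th endpoint is within $K(a^\theta+D+r)$ of $c_j$.
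\end{lemma}

\begin{proof}
\emph{Step 1: there are at most $k$ components.} By \eqref{eq:mass}, $S_u$ is feasible for $u=K(a+D)$, and $u\le\ell$ if $K_2$ is large. A solution $A$ with $N$ components therefore satisfies
\begin{equation}\label{eq:basic}
|A|\le|S|+K(a+D)+(k-N)\zeta,\qquad Q(A)\ge1-\alpha-ND .
\end{equation}
For a set $A'$ of finite length, define
\[
\mathcal E(A')=\int_{A'\triangle S}|f-\lambda|=1-\alpha-P(A')+\lambda(|A'|-|S|).
\]
Taking $A'=\rho A+m$ and averaging over $X$, with $A$ held fixed, gives
\begin{equation}\label{eq:excess}
0\le\EE\,\mathcal E(\rho A+m)\le ND+\lambda'|A|-\lambda|S|\le K(a+D)+(k-N)(\lambda'\zeta-D).
\end{equation}
For large $K_2$ we have $\lambda'\ge\ell/2$, and the last expression is negative if $N>k$. Hence $N\le k$. It then follows from \eqref{eq:excess} that
\begin{equation}\label{eq:lengthlow}
\EE\,\mathcal E(\rho A+m)\le K\zeta,\qquad |A|\ge|S|-K(a+D).
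\end{equation}

\emph{Step 2: the endpoints are roughly in place.} By \eqref{eq:lengthlow} and $\EE\Delta\le\zeta$, there is an $x$ for which $A'=\rho(x)A+m(x)$ satisfies $\mathcal E(A')+\Delta(x)\le K\zeta$. Assumption~\ref{as:growth} gives
\[
|A'\setminus S|\le2kw+K\zeta w^{-\beta}\qquad(0<w\le\ell).
\]
Take $w=\zeta^{1/(1+\beta)}$ and use $|A'|\ge|S|-K\zeta$. We obtain $|A'\triangle S|<\xi$, where $\xi=K\zeta^{1/(1+\beta)}\le\ell$.

Each of the $2k$ disjoint intervals $[c_j-\xi,c_j+\xi]$ thus meets both $A'$ and its complement, and so contains an endpoint of $A'$. Since $N\le k$, we have $N=k$, with exactly one endpoint in each interval. Undoing the affine map shows that the endpoints $c_j'$ of $A$ satisfy $|c_j'-c_j|\le K\xi$. This is at most $v_0$ if $K_2$ is large.

\emph{Step 3: the exchange.} Let $u_j=(-1)^j(c_j'-c_j)$ be the outward displacement of the $j$th endpoint, and let $U=\max_j|u_j|$. Since $\sum_ju_j=|A|-|S|$, inequalities \eqref{eq:basic} and \eqref{eq:lengthlow} give $|\sum_ju_j|\le K_3(a+D)$ for a constant $K_3$. Suppose that
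\[
U>2K_3(a+D)+8k(K_1a^\theta+r),
\]
and put $v=U/(8k)$. The positive parts of the $u_j$ sum to at least $U/2$, and so do the negative parts. Hence $u_i\ge2v$ and $u_j\le-2v$ for some $i$ and $j$.

The half-open piece $I$ of $A$ of length $v$ that ends at $c_i'$ is an outer window. The half-open piece $J$ of the complement of $A$ of length $v$ that adjoins $c_j'$ is an inner window. By Lemma~\ref{lem:window} and the absence of atoms in $Q$, there is a strictly shorter piece $J'\subset J$, still adjoining $c_j'$, with $Q(J')-Q(I)>2\kappa v^{1+\beta_*}$. Then $R(J')>R(I)$ by \eqref{eq:local}. The set $(A\setminus I)\cup J'$ is a feasible union of $k$ compact intervals that is shorter than $A$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:emp}
Let $\hat Q$ be the empirical distribution of $n$ independent draws from $Q$.

\emph{(i)} For a fixed interval $W$ and $\gamma>0$, with probability at least $1-4e^{-n\gamma}$,
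\[
\sup_{I\subset W}|\hat Q(I)-Q(I)|\le4\sqrt{\hat Q(W)\gamma}+4\gamma\le K\big\{\sqrt{Q(W)\gamma}+\gamma\big\}.
\]

\emph{(ii)} Let $\delta\le1/16$, $\log(1/\delta)\le t\le n$ and $w=(t/n)^{1/(2\beta_*+1)}$. With probability at least $1-\delta/4$, we have $\sup_I|\hat Q(I)-Q(I)|\le K\sqrt{t/n}$ and, for every $j$,
\[
\sup_{I\subset[c_j-8kv,\,c_j+8kv]}|\hat Q(I)-Q(I)|\le Kvw^{\beta_*}\qquad\text{for all }v\ge w .
\]
\end{lemma}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality states that the distribution function of $N$ independent draws has uniform error above $\sqrt{u/(2N)}$ with probability at most $2e^{-u}$ \citep{Mas}. Apply it to the draws in $W$, conditionally on their number, and apply Bernstein's inequality to that number. With probability at least $1-4e^{-n\gamma}$,
\begin{align*}
\sup_{I\subset W}|\hat Q(I)-Q(I)|&\le\sqrt{2\hat Q(W)\gamma}+|\hat Q(W)-Q(W)|,\\
|\hat Q(W)-Q(W)|&\le\sqrt{2Q(W)\gamma}+\gamma .
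\end{align*}
The second line implies $Q(W)\le2\hat Q(W)+4\gamma$ and $\hat Q(W)\le2Q(W)+2\gamma$. Substitution gives (i).

For (ii), apply (i) to $W=\mathbb R$ with $n\gamma=Kt$, and to $W=[c_j-8k2^iw,c_j+8k2^iw]$ with $n\gamma=K2^it$, for all $j$ and all $i\ge0$. The failure probabilities sum to at most $\delta/4$ if $K$ is large. Since $q$ is bounded, the deviation at scale $i$ is at most $K2^i(\sqrt{wt/n}+t/n)\le K2^iw^{1+\beta_*}$. Given $v\ge w$, use the $i$ for which $v\le2^iw<2v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $w=(t/n)^{1/(2\beta_*+1)}$ and $r_0=(t/n)^\nu$. Both are at least $\sqrt{t/n}$, and they are equal when $s\le\beta$.

\emph{The pilot.} With probability at least $1-\delta/4$, Lemma~\ref{lem:emp}(ii) holds for $Q_1$. Then Lemma~\ref{lem:det} applies with $D=K\sqrt{t/n}$ and $r=Kw$, giving
\begin{equation}\label{eq:pilot}
\tilde k=k,\qquad U_0:=\max_j|\tilde c_j-c_j|\le K(a^\theta+w)\le\ell/2 .
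\end{equation}

\emph{The refinement, in cases (b) and (c).} Condition on a pilot satisfying \eqref{eq:pilot}. Then $t/n\le\gamma\le Kt/n$. With probability at least $1-\delta/2$, the measure $Q_2$ satisfies Lemma~\ref{lem:emp}(ii), and also Lemma~\ref{lem:emp}(i) on all $2k|\cH|$ windows $W_j(v)$. We work on this event, on which the right side of \eqref{eq:fit} is at most $K(\sqrt{v\gamma}+\gamma)$. In particular, the refined measure satisfies $\sup_I|R(I)-Q(I)|\le K\sqrt{t/n}$.

The pilot endpoints are at least $3\ell$ apart, so $W_j(\ell)$ meets no $W_i(h_i)$ with $i\ne j$. Consequently,
\begin{equation}\label{eq:harmless}
\sup_{I\subset W_j(u)}|R(I)-Q_2(I)|\le K(\sqrt{u\gamma}+\gamma)\qquad(\min\cH\le u\le\ell).
\end{equation}
Indeed, the left side is zero if $h_j$ does not exist. If $u\ge h_j$, apply \eqref{eq:fit} to $I\cap W_j(h_j)$. If $u<h_j$, which is possible only in case (c), apply it at the first grid point in $[u,2u]$.

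Suppose for this paragraph that $s>\beta$. Let $h_*$ be the largest element of $\cH$ not exceeding $h_0(t/n)^{1/(2s+1)}$. For small $t/n$, it exists, is at least half that number, and lies in $[\gamma,\ell]$. The Taylor polynomial $T_j$ of $q$ at $\tilde c_j$, of degree $\lceil s\rceil-1$, satisfies $|T_j-q|\le Kv^s$ on $W_j(v)$. Fix $h_0$ so small that $2Kv^{s+1}\le\sqrt{v\gamma}$ for $v\le h_*$. By Lemma~\ref{lem:emp}(i), $T_j$ fits at $(j,h_*)$, so $h_j\ge h_*$. Both $T_j$ and $\Pi_j$ satisfy \eqref{eq:fit} at $v=h_*$, whence
\[
\sup_{I\subset W_j(h_*)}\Big|\int_I(\Pi_j-T_j)\Big|\le K\sqrt{h_*\gamma}.
\]
Equivalence of norms on polynomials, after rescaling by $h_*$, now gives
\begin{equation}\label{eq:pointwise}
\sup_{W_j(h_*)}|\Pi_j-q|\le K\big(\sqrt{\gamma/h_*}+h_*^s\big)\le Kr_0^{\beta_*}.
\end{equation}

For general $s$, we verify \eqref{eq:local} with $r=\Lambda(a^\theta+r_0)$, where $\Lambda\ge1$ is a constant to be chosen. Let $r\le v\le v_0$ and $I\subset[c_j-8kv,c_j+8kv]$. Then $I\subset W_j(u)$ for $u=8kv+U_0$, and $u\le\min\{\ell,K(v+w)\}$.

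If $s>\beta$ and $u\le h_*$, then \eqref{eq:pointwise} gives
\[
|R(I)-Q(I)|\le Kvr_0^{\beta_*}\le K\Lambda^{-1}v^{1+\beta_*}.
\]
In all other situations, $u\ge\min\cH$ and $v\ge\Lambda w$. For $s\le\beta$, this holds because $r_0=w\ge1/n$. For $s>\beta$, it holds because $K(v+w)\ge u>h_*$, while $h_*/w\to\infty$ as $t/n\to0$. Combining \eqref{eq:harmless}, Lemma~\ref{lem:emp}(ii) and $\gamma\le Kw^{2\beta_*+1}$, we again get
\[
|R(I)-Q(I)|\le K(\sqrt{v\gamma}+\gamma+vw^{\beta_*})\le Kvw^{\beta_*}\le K\Lambda^{-1}v^{1+\beta_*}.
\]
These constants $K$ do not depend on $\Lambda$, so \eqref{eq:local} holds for large $\Lambda$.

By Lemma~\ref{lem:det} in cases (b) and (c), and by \eqref{eq:pilot} in case (a), $\hat S$ has $k$ components, and its largest endpoint error $U$ is at most $K(a^\theta+r_0)$.

\emph{The calibration.} With probability at least $1-\delta/4$, $\sup_I|Q_3(I)-Q(I)|\le K\sqrt{t/n}$. By \eqref{eq:mass}, a suitable $u=K(a^\theta+r_0)$ then satisfies
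\[
Q_3(S_{-u})<1-\alpha,\qquad Q_3(S_u)\ge1-\alpha+2/n\ge\lceil(1-\alpha)(n+1)\rceil/n .
\]
Since $\hat S_{-u-U}\subset S_{-u}$ and $S_u\subset\hat S_{u+U}$, it follows that $|\hat\tau|\le u+U$. Hence $\hat S_{\hat\tau}$ has $k$ components, and its endpoints $z_j$ satisfy $|z_j-c_j|\le u+2U\le\ell$.

The $j$th endpoint of $\hat C(x)$ is $g(x)+\sigma(x)\{\rho(x)z_j+m(x)\}$. By \eqref{eq:move}, it is within $\sigma(x)\{(M+1)\Delta(x)+u+2U\}$ of $g(x)+\sigma(x)c_j$. This proves the endpoint bound, and therefore \eqref{eq:main}. The failure probabilities sum to at most $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Assumption~\ref{as:growth} with exponent $\beta_*$ implies it with exponent $\beta$, and replacing $\beta$ by $\beta_*$ leaves \eqref{eq:exponents} unchanged. We may therefore assume that $\beta=\beta_*$, so either $s\le\beta$ or $\beta$ is an odd integer.

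Write $[u]^\beta=\operatorname{sign}(u)|u|^\beta$. Fix an even, compactly supported density $f_*$ of variance one that is nonincreasing on $[0,\infty)$, is infinitely differentiable away from two points $\pm z_0$, gives mass $1-\alpha$ to $S_*=[-z_0,z_0]$, and satisfies
\[
f_*(z_0+u)=\lambda-\mu[u]^\beta\ge\lambda/2\qquad(|u|\le2\ell_0).
\]
Here $\lambda,\mu>0$ and $0<\ell_0\le\min(1,z_0/8)$. To obtain such a density, start with $z_0=\mu=1$, $\lambda=(1-\alpha)/4$ and $\ell_0$ small. Extend smoothly and monotonically on each side with the required masses, rescale to variance one, and decrease $\ell_0$ if needed. Our reduction ensures that $\|f_*\|_s<\infty$.

Let $\psi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to one on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Put $\psi_h(z)=\psi((z-z_0)/h)$. Choose smooth functions $\chi_0,\chi_1,\chi_2$ supported in $[-z_0/4,z_0/4]$ with $\int z^i\chi_j(z)\,dz=\mathbf 1\{i=j\}$ for $0\le i,j\le2$, and define
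\[
\mathcal T\phi=\phi-\sum_{i=0}^2\chi_i\int z^i\phi(z)\,dz .
\]
Adding $\mathcal T\phi$ to $f_*$ preserves its mass, mean and variance.

\begin{lemma}\label{lem:pert}
There is a constant $\eta>0$ with the following property. Let $0<h\le\ell_0$, and let
\[
F(z)=(1-\pi)f_*(z)+\pi f_*(z-h)+H_1\psi_h(z)+H_2\psi_h(z+h)+\chi(z)
\]
have integral one. Suppose that $\pi,H_2\in[0,\eta]$, that $H_1\in[0,\eta h^\beta]$, and that $\chi$ is supported in $[-z_0/2,z_0/2]$ with $|\chi|\le\eta h$. Then $F$ is a density satisfying Assumption~\ref{as:growth} for a fixed $M$. Its highest density set is $S_F=[-z_0-u_-,z_0+u_+]$, where $|u_\pm|<h/4$ and
\begin{equation}\label{eq:balance}
(1-\pi)\mu\big([u_+]^\beta-[u_-]^\beta\big)=H_1+\pi\mu\{(h-u_+)^\beta+(h+u_-)^\beta\}.
\end{equation}
In particular, $d_H(S_F,S_*)\ge K^{-1}(H_1+\pi h^\beta)^{1/\beta}$.
\end{lemma}

\begin{proof}
Put $F_\pm(u)=F(\pm(z_0+u))$. For $|u|\le h/4$,
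\begin{align*}
F_+(u)&=\lambda+H_1-\mu\{(1-\pi)[u]^\beta+\pi[u-h]^\beta\},\\
F_-(u)&=\lambda-\mu\{(1-\pi)[u]^\beta+\pi[u+h]^\beta\}.
\end{align*}
Both functions are strictly decreasing there and equal $\lambda-\mu[u]^\beta+O(\eta h^\beta)$. Let $b=\mu(h/8)^\beta$. For small $\eta$ and each $y\in[\lambda-b,\lambda+b]$, the equations $F_\pm(u_\pm)=y$ have unique solutions in $(-h/4,h/4)$, which are continuous in $y$. Both solutions are at most $-h/16$ when $y=\lambda+b$, and at least $h/16$ when $y=\lambda-b$.

Since $\int|F-f_*|\le K\eta h$, the integral of $F$ over $[-z_0-u_-,z_0+u_+]$ is below $1-\alpha$ at the first of these levels and above it at the second. Fix a $y$ at which it equals $1-\alpha$, and call the interval $S_F$. Equation \eqref{eq:balance} is a rearrangement of $F_+(u_+)=F_-(u_-)$, and it implies the distance bound.

For $|z|\le z_0-h/4$, we have $f_*(z)\ge\lambda+2b$ and $f_*(z-h)\ge\lambda-\mu h^\beta$. On the support of $\chi$, both values are at least $\lambda+\mu(2\ell_0)^\beta$. Thus $F\ge\lambda+b$ on $|z|\le z_0-h/4$ if $\eta$ is small. It follows that $F\ge0$ everywhere, that $F\ge y$ on $S_F$, and that $F\ge\lambda/4$ within $\ell_0$ of $S_F$.

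Finally, every term of $F_\pm$ is nonincreasing on $[-h/4,\infty)$. Applying $[u+v]^\beta-[u]^\beta\ge2^{1-\beta}v^\beta$ to the first term gives
\[
F_\pm(u_\pm+v)\le y-2^{-\beta}\mu\min(v,\ell_0)^\beta\qquad(v\ge0).
\]
This verifies Assumption~\ref{as:growth} with cutoff $y$.
\end{proof}

We use two standard testing bounds \citep[Chapter~2]{Tsy09}, where $\mathrm{KL}$ is the Kullback--Leibler divergence. The error probabilities of any test between $\PP_0$ and $\PP_1$ sum to at least $\frac12\exp\{-\mathrm{KL}(\PP_1,\PP_0)\}$. For disjoint events $E_1,\dots,E_N$, Fano's inequality gives $\min_i\PP_i(E_i)\le\{\max_i\mathrm{KL}(\PP_i,\PP_0)+\log2\}/\log N$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
It suffices to treat the two terms separately.

\emph{The term $(t/n)^\nu$.} Take $g\equiv0$ and $\sigma\equiv1$, and compare $f_*$ with
\begin{equation}\label{eq:alt}
F=f_*+\mathcal T(H_1\psi_h),\qquad h=(t/n)^{1/(2s_++1)},\qquad H_1=\eta_1h^{s_+},
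\end{equation}
where $\eta_1$ is a small constant. Then $\|F\|_s\le K$. By Lemma~\ref{lem:pert}, both models belong to the class, and $d_H(S_F,S_*)\ge K^{-1}(t/n)^\nu$. Since $f_*\ge\lambda/2$ wherever the densities differ, the divergence between the samples is at most
\[
n\int\frac{(F-f_*)^2}{f_*}\le KnH_1^2h=K\eta_1^2t\le t/2 .
\]
The errors of any test thus sum to at least $\sqrt\delta/2\ge2\delta$. By the triangle inequality, under one of the two models the loss is at least $d_H(S_F,S_*)/2$ with probability at least $\delta$.

\emph{The term $a^\theta$ when $\theta=1$.} Use the density $f_*$ and $\sigma\equiv1$. Divide $[0,1]$ into $2n$ equal cells, and let $g=\pm a$ on each cell with independent fair signs. At least half of the cells contain no observation. Reversing the signs on all these cells preserves the joint law of the signs and the data, and the losses before and after the reversal sum to at least $a$. Thus $L(\hat C)\ge a/2$ with probability at least $1/2$ under the prior, and hence under some fixed choice of signs.

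\emph{The term $a^\theta$ when $\theta<1$.} Here $p<\infty$, and we may assume $a>0$. For a small constant $\eta_2\le2^{-p}$, put
\[
(h,\pi)=\begin{cases}(\ell_0,\ \eta_2a^p),&p\le s_-,\\ (a^\theta,\ \eta_2a^{\theta(\beta-s_-)}),&p>s_- .\end{cases}
\]
In both cases,
\begin{equation}\label{eq:budget}
\pi h^p\le\eta_2a^p,\qquad(\pi h^{s_-})^{1/\beta}\ge a^\theta/K .
\end{equation}
Let $H=\eta_1h^s$ if $s<\beta$, and $H=0$ otherwise. Define
\[
f_0=f_*+\mathcal T\{H\psi_h(\cdot+h)\},\qquad f_1=(1-\pi)f_0+\pi f_0(\cdot-h).
\]
When $H>0$, the density $f_0$ has a bump just inside $S_*$, and $f_1$ moves a fraction $\pi$ of that bump onto the boundary.

Both functions have $\|\cdot\|_s\le K$, and both satisfy the conditions of Lemma~\ref{lem:pert} when $\eta_1,\eta_2,a$ are small. For $f_1$, the amplitudes are $H_1=\pi H$ and $H_2=(1-\pi)H$. The highest density set of $f_0$ is $S_*$, since it is symmetric by \eqref{eq:balance} and $\int_{S_*}f_0=1-\alpha$. By Lemma~\ref{lem:pert} and \eqref{eq:budget},
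\[
d_1:=d_H(S_{f_1},S_*)\ge a^\theta/K\ge4a
\]
for sufficiently small $a$.

Let $\PP_1$ be the model in which $Y$ has density $f_1$ and is independent of $X$. In standardized form, it has $g\equiv\pi h$ and $\sigma^2\equiv1+\pi(1-\pi)h^2\le2$. Thus $\Delta\le2\pi h\le2\pi^{1/p}h\le a$. After a fixed enlargement of $M$, this model belongs to the class. Its oracle set is $S_{f_1}$ for every $x$.

For comparison, use the density $f_0$ and $\sigma\equiv1$. Divide $[0,1]$ into $N$ equal cells. Independently on each cell, let $g=h$ with probability $\pi$, and $g=0$ otherwise. By \eqref{eq:budget} and the law of large numbers, $\int g^p\le a^p$ with probability tending to one as $N\to\infty$. On this event, the model belongs to the class and
\[
\int_0^1d_H\{C(x),S_*\}\,dx=\int_0^1g\le a .
\]
Given covariates in distinct cells, the responses under this prior are i.i.d.\ with density $f_1$. The law of the sample is therefore within $n^2/N$, in total variation, of its law under $\PP_1$.

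Let $E$ be the event that $\int_0^1d_H\{\hat C(x),S_{f_1}\}\,dx<d_1/2$. If $\PP_1(E)\le1/2$, the loss under $\PP_1$ is at least $d_1/4$ with probability at least $1/2$. Otherwise, for large $N$, some model in the class drawn from the prior gives $E$ probability at least $1/4$. On $E$, its loss is at least $d_1/2-a\ge d_1/4$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The alternatives \eqref{eq:alt} also satisfy $d_H(S_F,S_*)\le KH_1^{1/\beta}$. If $u_+u_-\le0$, this follows from \eqref{eq:balance} with $\pi=0$. Otherwise $S_F$ and $S_*$ are nested, and their masses under $f_*$ differ by at most $\int|F-f_*|\le KH_1h$. Then $|u_\pm|\le KH_1h\le KH_1^{1/\beta}$.

Take $t=\log\log n$ and $N=\lfloor\sqrt{\log n}\rfloor$. Let $F_1,\dots,F_N$ be the alternatives \eqref{eq:alt} for equally spaced smoothness values $s_1=s^{(1)}<\dots<s^{(N)}=s_2$. All constants can be chosen uniformly over this range. The distance $d_i=d_H(S_{F_i},S_*)$ is within constant factors of $(t/n)^{\nu(s^{(i)})}$. Since $\nu(s^{(i+1)})-\nu(s^{(i)})\ge1/(KN)$, we have $d_{i+1}\le d_i/3$ for large $n$. By the triangle inequality, the events
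\[
E_i=\Big\{\int_0^1d_H\{\hat C(x),S_{F_i}\}\,dx<d_i/3\Big\}
\]
are disjoint. The divergence of each sample from a sample under $f_*$ is at most $K\eta_1^2t\le(\log N)/4$, if $\eta_1$ is small. By Fano's inequality, for large $n$ some $E_i$ has probability at most $1/2$ under $F_i$.
\end{proof}

\section{Proof of Corollary~\ref{cor} and a Thresholding Example}\label{app:compare}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $L_y=\{f>y\}$. We use the following parts of the hypotheses of \citet{SC}. The density $f$ is bounded and Lipschitz, and $\int_{L_\lambda}f=1-\alpha$. The function $\sigma$ is bounded away from zero and infinity. The uniform errors of $\hat g$ and $\hat\sigma$ are almost surely $O(a_n)$ and $O(b_n)$. Finally, for some positive $\omega,C_1,C_2$ and $0<\lambda_0<\lambda-\omega$,
\begin{equation}\label{eq:old}
C_1d(z,L_y)^\beta\le y-f(z)\le C_2d(z,L_y)^\beta\qquad(|y-\lambda|\le\omega,\ z\in L_{\lambda_0}\setminus L_y).
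\end{equation}

A Lipschitz density tends to zero at infinity, so these sets $L_y$ are bounded. They are nonempty by \eqref{eq:old}. The point $z(y)=\sup L_y$ has $f(z(y))=y$. Applying \eqref{eq:old} at this point shows that $z(y)-z(y')$ is within constant factors of $(y'-y)^{1/\beta}$ for $y<y'$ in $[\lambda-\omega,\lambda+\omega]$. Summing over $N$ equal steps across this interval shows that $N^{1-1/\beta}$ is bounded away from zero and infinity. Hence $\beta=1$.

Let $z$ maximize $f$ on a component of $L_\lambda$. If $f(z)<\lambda+\omega$, then $d(z,L_y)$ stays bounded away from zero as $y\downarrow f(z)$, contrary to \eqref{eq:old}. Every component therefore reaches height $\lambda+\omega$, and the Lipschitz condition bounds its length from below. Thus the closure $S$ of $L_\lambda$ is a finite union of disjoint nondegenerate compact intervals, with $\int_Sf=1-\alpha$. Taking the closure does not affect Hausdorff distances.

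Outside $S$, either \eqref{eq:old} applies with $y=\lambda$, or $f\le\lambda_0$. By continuity, $f\ge\lambda/2$ near $S$. So Assumptions~\ref{as:smooth} and~\ref{as:growth} hold with $s=\beta=1$ and some $M\ge2$. For any $\delta>0$, there is a constant $K_\delta$ such that, for all large $n$, Assumption~\ref{as:fit} holds with $p=\infty$ and $\sup_x\Delta(x)\le a=K_\delta(a_n+b_n)$, except with probability $\delta$. Theorem~\ref{thm:upper}(a) now gives the result.
\end{proof}

\noindent\textbf{Example.} Fix $\beta>1$ and a small constant $\ell_0>0$. For small $a$, put $b=a^{1/\beta}$, so that $a=o(b)$. Let $f$ be an even density equal to $\lambda=(1-\alpha)/2$ on $S=[-1,1]$, with
\[
f(1+u)=\lambda-\min\big\{u,\ a/8+\max(|u-b|-2a,0)\big\}\qquad(0\le u\le\ell_0).
\]
Beyond $1+\ell_0$, let $f$ be nonincreasing, with a Lipschitz constant independent of $a$. The subtracted term is at least $(u/2)^\beta/8$ for $u\le2b$, and at least $u/4$ for $2b\le u\le\ell_0$. Hence Assumptions~\ref{as:smooth} and~\ref{as:growth} hold with $s=1$ and a fixed $M$.

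Let $\hat\sigma=\sigma$, and let $(\hat g-g)/\sigma$ equal $\pm a$ with equal probabilities. The residual density is $q(z)=\{f(z-a)+f(z+a)\}/2$, and direct calculation gives
\[
\{q>\lambda-a/8\}=(-1+3a/4,\ 1-3a/4),\qquad q(1+b)=\lambda-a/8 .
\]
Since $q\le\lambda$, this interval has probability less than $1-\alpha$. Every upper level set of $q$ with probability at least $1-\alpha$ therefore contains $1+b$, and is at Hausdorff distance at least $a^{1/\beta}$ from $S$. On the same distributions, Theorem~\ref{thm:upper}(a) bounds the standardized error of PMV-HPD by a multiple of $a+n^{-1/(2\beta+1)}$.

\end{document}
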